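\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Compex}{\hat{\mathbb{C}}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Sb}{\mathbf{S}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\Lt}[1]{\mathcal{L}_{2,#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\SRG}{SRG}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arsinh}{arsinh}

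\title[Hard SRGs of time-varying linear systems]{Hard Scaled Relative Graphs of Time-Varying Linear Systems and the Limits of Gain Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The closed hard Scaled Relative Graph (SRG) of a linear time-invariant system is an intersection of annuli whose radii are maximum and minimum gains. We determine how far this result extends to continuous-time causal linear systems that are square and bounded on finite horizons. It remains exact for time-varying state-space models, but fails for some stable periodic systems with one complex input and output. The error never exceeds $\log(1+\sqrt2)$ in the hyperbolic metric, and this constant is optimal. We also characterise all sets that occur as closed hard SRGs in this class. For stable systems they are the non-empty compact conjugate-symmetric sets in which hyperbolic convexity fails at most for pairs of points inside the disc spanned by the two extreme real points.
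\end{abstract}

\maketitle

\section{Introduction}

The Scaled Relative Graph (SRG) records the gains and phases of an operator as a subset of the complex plane. It is due to Ryu, Hannah and Yin~\cite{RHY}, and was brought into feedback theory by Chaffey, Forni and Sepulchre~\cite{CFS}. For systems on extended spaces, Chen, Khong and Sepulchre~\cite{CKS} defined the hard SRG, which collects the SRGs of all finite-horizon truncations. Their separation theorem turns this set into a stability test that does not need time invariance.

Exact constructions of SRGs of linear operators rest on hyperbolic convexity. This property was found for normal matrices in~\cite{HRY}, and for all bounded operators by Pates~\cite{Pates}. Nauta and Pates~\cite{NP} extended it to closed operators and to increasing sequences of them. They deduced that the closed hard SRG of a causally extendible linear time-invariant (LTI) system $\T$ is an intersection of annuli, with radii given by the extreme gains of $\T-\alpha\id$ for real $\alpha$. Krebbekx, Baron-Prada, T\'oth and Das~\cite{KBTD} obtained this description for square rational transfer functions, and discrete-time LTI systems are treated in~\cite{NP2}.

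Both the hard SRG and the annuli make sense for time-varying systems. The obstacle to comparing them is that, although each truncation has a convex SRG, these sets need not grow with the horizon. It is therefore unclear whether their union is convex, and if it is not, how much the gain computations lose. To our knowledge these questions have not been addressed.

We answer them for square causal linear systems in continuous time that are bounded on finite horizons. As in~\cite{NP}, signals are complex valued. Section~\ref{sec:gain} shows that the intersection of the annuli always lies within hyperbolic distance $\log(1+\sqrt2)$ of the closed hard SRG (Theorem~\ref{thm:error}). The two sets coincide under a well-posedness condition that time-varying state-space models satisfy (Corollary~\ref{cor:exact}). Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:main}, gives a necessary and sufficient condition for a set to be a closed hard SRG. Section~\ref{sec:examples} uses it to show that the constant is approached by stable periodic scalar systems and attained by an unstable scalar system. These systems have no finite-dimensional state-space model. They are built from two known tools: the Similarity Theorem for nests, due to Davidson~\cite{Davidson} after work of Andersen~\cite{Andersen} and Larson~\cite{Larson}, and Sch\"affer's dilation of a contraction~\cite{Schaffer}. The new step is to combine them so that the errors introduced by the similarities do not enlarge the SRG.

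\section{Preliminaries}

\subsection{Basic notation}
We write $\Compex=\Comp\cup\{\infty\}$ for the Riemann sphere and $\cl$ for closure in it. A \emph{real disc} is an open disc in $\Comp$ with real centre. Fix $m\geq1$. The space $\Lt{\tau}$ consists of the square integrable functions $[0,\tau]\to\Comp^m$, which we extend by zero when needed. The truncation $\Pb_\tau$ sets a signal to zero after time $\tau$, and $\mathcal{L}_{2e}$ is the space of signals on $[0,\infty)$ all of whose truncations are square integrable. For a bounded operator $\B$, the supremum and infimum of $\norm{\B u}$ over unit vectors $u$ are $\overline\sigma(\B)$ and $\underline\sigma(\B)$.

\subsection{Notation for causal linear operators}
A \emph{system} is a linear map $\T:\mathcal{L}_{2e}\to\mathcal{L}_{2e}$ such that, for every $\tau>0$, we have $\Pb_\tau\T=\Pb_\tau\T\Pb_\tau$ and the truncation $\T^\tau\coloneqq\Pb_\tau\T\Pb_\tau$ is bounded on $\Lt{\tau}$. It is \emph{stable} if $\sup_\tau\overline\sigma(\T^\tau)<\infty$, \emph{periodic} if it commutes with some positive delay, and \emph{scalar} if $m=1$.

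Similarly, a \emph{causal operator} on $\Lt{\tau}$ is a bounded linear operator $\B$ with $\Pb_t\B=\Pb_t\B\Pb_t$ for $t\leq\tau$. We say that $\B$ \emph{extends} each of its truncations $\B^t$. A sequence of successive extensions defines a system if the horizons tend to infinity. It defines a causal operator on $\Lt{\tau}$ if the horizons increase to $\tau$ and the norms stay bounded.

If $\varphi:[0,\infty)\to[0,h)$ is an increasing diffeomorphism, then $u\mapsto\sqrt{\varphi'}\,(u\circ\varphi)$ is unitary from $\Lt{\varphi(t)}$ to $\Lt{t}$ for each $t$. This \emph{change of time} converts causal operators on $\Lt{h}$ into stable systems and conversely, and corresponding truncations are unitarily equivalent.

\subsection{Scaled Relative Graphs}
All subsets of $\Compex$ below are symmetric about the real axis, and we identify $z$ with $\bar z$. For vectors $u\neq0$ and $y$, define $z(u,y)$ by
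\[
|z(u,y)|=\frac{\norm{y}}{\norm{u}},\qquad \Re z(u,y)=\frac{\Re\langle y,u\rangle}{\norm{u}^2},
\]
and put $z(0,y)=\infty$ for $y\neq0$. Expanding squares gives
\begin{equation}\label{eq:affine}
|\beta+\gamma z(u,y)|=\norm{\beta u+\gamma y}/\norm{u}\qquad(\beta,\gamma\in\Real,\ u\neq0).
\end{equation}
The SRG of a bounded operator is $\SRG(\B)\coloneqq\{z(u,\B u):u\neq0\}$. The \emph{closed hard SRG} of a system is
\[
K(\T)\coloneqq\cl\bigcup_{\tau>0}\SRG(\T^\tau).
\]
Following~\cite{NP}, we let a zero output contribute the point $0$. The set produced by gain computations is
\[
A(\T)\coloneqq\bigcap_{\alpha\in\Real}\Big\{z\in\Compex:\ \inf_{\tau>0}\underline\sigma(\T^\tau-\alpha\id)\leq|z-\alpha|\leq\sup_{\tau>0}\overline\sigma(\T^\tau-\alpha\id)\Big\}.
\]
If $\T$ is time invariant, an input can be delayed so that it ends at any later horizon, and so $\SRG(\T^\tau)$ increases with $\tau$. The radii are then the limiting gains used in~\cite{NP}, and the characterisation given there reads $K(\T)=A(\T)$.

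\subsection{Beltrami-Klein mapping}
The map
\[
f(z)\coloneqq\frac{|z|^2-1-2i\Re z}{|z|^2+1},\qquad f(\infty)\coloneqq1,
\]
is a homeomorphism from $\Compex$, with conjugates identified, onto the closed unit disc. It takes $\Real\cup\{\infty\}$ to the unit circle. The words \emph{segment} and \emph{convex}, and the convex hull $\co$, always refer to images under $f$. Thus a segment $\co\{z,w\}$ is a piece of a circle with real centre or of a vertical line. For real $a<b$, the segment $\co\{a,b\}$ is the whole circle with diameter $[a,b]$. A real disc corresponds to the points strictly on one side of a chord, so both it and its complement are convex.

We use three facts.
\begin{enumerate}
\item[(F1)] The SRG of a bounded operator is convex; see~\cite{Pates} and \cite[Theorem~1]{NP}.
\item[(F2)] We have
\[
f(z(u,y))=\frac{\norm{y}^2-\norm{u}^2-2i\Re\langle y,u\rangle}{\norm{y}^2+\norm{u}^2}.
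\]
Hence, if $(u,y)$ is cut into finitely many non-zero pieces with disjoint supports, then $f(z(u,y))$ is the average of the values for the pieces, weighted by their energies. Likewise $\SRG(\B_1\oplus\B_2)$ is the union of the segments from $\SRG(\B_1)$ to $\SRG(\B_2)$.
\item[(F3)] $A(\T)=\co K(\T)$. Indeed, by~\eqref{eq:affine} each annulus in the definition of $A(\T)$ is the smallest one with centre $\alpha$ that contains $K(\T)$. Being convex, it is also the smallest that contains $\co K(\T)$. By \cite[Lemma~1]{NP}, a closed convex set is the intersection of its smallest enclosing annuli with real centres.
\end{enumerate}

Let $d$ be the hyperbolic distance between finite non-real points, given by the metric $|dz|/y$ at $z=x+iy$ with $y>0$. For real $a<b$, the standard formulas for the distance to a geodesic are
\begin{equation}\label{eq:dist}
\sinh d(z,\co\{a,b\})=\frac{|(x-a)(x-b)+y^2|}{(b-a)y},\qquad
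\sinh d(z,\co\{a,\infty\})=\frac{|x-a|}{y}.
\end{equation}
We also recall the classical fact that hyperbolic triangles are thin.

\begin{lemma}\label{lem:thin}
Let $z_1,z_2,w\in\Compex$. Every finite non-real $z\in\co\{z_1,z_2\}$ is within distance $\arsinh1=\log(1+\sqrt2)$ of $\co\{z_1,w\}\cup\co\{w,z_2\}$.
\end{lemma}
\begin{proof}
If the three points are collinear, the distance is zero. Otherwise apply an isometry that takes the full geodesic through $z_1,z_2$ to $\co\{-1,1\}$, and $w$ to a point of $\co\{i,\infty\}$. The triangle then lies in $\co\{-1,1,\infty\}$. By~\eqref{eq:dist}, the point $z=e^{i\theta}$ is at distance $\arsinh((1-|\cos\theta|)/\sin\theta)\leq\arsinh1$ from a vertical side of this larger triangle. The shortest path to that side meets $\co\{z_1,w\}\cup\co\{w,z_2\}$.
\end{proof}

\section{Accuracy of the gain-based characterisation}\label{sec:gain}

In this section we bound the difference between $K(\T)$ and $A(\T)$. Call $\alpha\in\Real$ \emph{regular} if $\T^\tau-\alpha\id$ is invertible on $\Lt{\tau}$ for every $\tau>0$. For instance, $-1$ is regular when unit negative feedback around $\T$ is well-posed. Let $\Omega(\T)$ be the closure of the set consisting of $\infty$ and the regular points.

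The next lemma replaces monotonicity of the truncations. An input can be continued to a later horizon in such a way that its point in the SRG moves towards a chosen regular point, or towards $\infty$.

\begin{lemma}\label{lem:elbow}
Let $\T$ be a system, $z_1,z_2\in K(\T)$ and $\omega\in\Omega(\T)$. After exchanging $z_1$ and $z_2$ if necessary, there is a $w\in\co\{z_1,\omega\}$ such that
\[
\co\{z_1,w\}\cup\co\{w,z_2\}\subseteq K(\T).
\]
\end{lemma}
\begin{proof}
Suppose first that $z_1=z(u,\T^\sigma u)$ with $0\neq u\in\Lt{\sigma}$, that $z_2\in\SRG(\T^\tau)$ with $\tau\geq\sigma$, and that $\omega$ is regular or infinite. If $\omega=\infty$, put $v=u$. Otherwise put
\[
v=(\T^\tau-\omega\id)^{-1}(\T^\sigma-\omega\id)u.
\]
In the second case causality gives $(\T^\sigma-\omega\id)\Pb_\sigma v=(\T^\sigma-\omega\id)u$. So $\Pb_\sigma v=u$ in both cases. On $(\sigma,\tau]$ we have $v=0$ in the first case and $\T v=\omega v$ in the second. By (F2), the continuous path
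\[
t\mapsto z(\Pb_tv,\Pb_t\T v)\in\SRG(\T^t),\qquad\sigma\leq t\leq\tau,
\]
stays in $\co\{z_1,\omega\}$. It starts at $z_1$ and ends at some $w\in\SRG(\T^\tau)$. Thus $\co\{z_1,w\}\subseteq K(\T)$, while $\co\{w,z_2\}\subseteq\SRG(\T^\tau)$ by (F1).

In general, approximate $z_1$, $z_2$ and $\omega$ by points of this kind. Pass to a subsequence on which the order of the two horizons is fixed and the points $w$ converge. The conclusion follows because $K(\T)$ is closed.
\end{proof}

\begin{theorem}\label{thm:error}
Let $\T$ be a system and $z\in A(\T)\setminus K(\T)$. Then:
\begin{enumerate}
\item[(i)] $z$ is finite and non-real, and $d(z,K(\T))\leq\log(1+\sqrt2)$;
\item[(ii)] the vertical segment $\co\{z,\Re z\}$ is disjoint from $K(\T)$, and $\Re z$ is not regular.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $K=K(\T)$. Points of $\Real\cup\{\infty\}$ correspond to extreme points of the unit disc, so they belong to $\co K$ only if they belong to $K$. By (F3), $z$ is therefore finite and non-real. The compact set $f(K)$ is connected by Lemma~\ref{lem:elbow}. Fenchel's theorem (see~\cite{HR}) states that every point in the convex hull of a compact connected planar set lies on a segment with both ends in the set. Hence $z\in\co\{z_1,z_2\}$ for some $z_1,z_2\in K$. Lemma~\ref{lem:elbow} with $\omega=\infty$ and Lemma~\ref{lem:thin} now give (i).

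We next show that
\begin{equation}\label{eq:meets}
\co\{z,\omega\}\cap K\neq\emptyset\qquad\text{for every }\omega\in\Omega(\T).
\end{equation}
Take $w$ from Lemma~\ref{lem:elbow}. Write $f(w)=(1-s)f(z_1)+sf(\omega)$ and $f(z)=(1-t)f(z_1)+tf(z_2)$, where $0\leq s\leq1$ and $0<t<1$. Then
\[
(1-s)f(z)+s(1-t)f(\omega)=(1-t)f(w)+t(1-s)f(z_2),
\]
and the weights on each side sum to $1-st>0$. So $\co\{z,\omega\}$ meets $\co\{w,z_2\}\subseteq K$, which proves~\eqref{eq:meets}.

In particular there is a point $z_+\in K\cap\co\{z,\infty\}$. Suppose there were also a point $z_-\in K\cap\co\{z,\Re z\}$. Lemma~\ref{lem:elbow} with $\omega=\infty$ would join $z_-$ to $z_+$ by a path in $K\cap\co\{\Re z,\infty\}$. This path would pass through $z$, which is impossible. So $\co\{z,\Re z\}$ is disjoint from $K$, and then $\Re z\notin\Omega(\T)$ by~\eqref{eq:meets}.
\end{proof}

Part (ii) extends the characterisation of~\cite{NP} to a large class of time-varying systems.

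\begin{corollary}\label{cor:exact}
If every real $\alpha\notin K(\T)$ is regular, then $K(\T)=A(\T)$. This hypothesis holds if each $[0,\tau]$ can be divided into finitely many intervals, on each of which the compression of $\T$ is the sum of a compact operator and multiplication by a bounded measurable matrix function.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:error}(ii). For the second, let $\alpha\notin K(\T)$ be real. By~\eqref{eq:affine}, all the operators $\T^t-\alpha\id$ are bounded below by some $c>0$. Let $[s,t]$ be one of the intervals, and $M$ the corresponding matrix function. By causality, the compression of $\T-\alpha\id$ to $[s,t]$ is a restriction of $\T^t-\alpha\id$, so it is also bounded below by $c$.

Apply this bound to the signals $e^{ik(\cdot)}u$, which tend weakly to zero as $k\to\infty$. The compact term vanishes in the limit, leaving $\norm{(M-\alpha I)u}\geq c\norm{u}$ for all $u$. Since $M$ is square, multiplication by $M-\alpha I$ is invertible. The compression is injective, so it is invertible by the Fredholm alternative. Thus $\T^\tau-\alpha\id$ is block triangular with invertible diagonal blocks.
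\end{proof}

\begin{remark}
Corollary~\ref{cor:exact} covers finite-dimensional state-space models with locally bounded measurable coefficients and zero initial state, since their integral term is Hilbert--Schmidt on finite intervals. The condition on the compressions is unaffected by adding a system that acts with a fixed positive delay.
\end{remark}

\section{Characterisation of hard SRGs of causal systems}\label{sec:main}

We now identify the sets that can occur as $K(\T)$. For a compact set $K\subseteq\Comp$, let $D(K)$ be the real disc whose diameter joins the smallest and the largest real point of $K$. If $K$ has fewer than two real points, put $D(K)=\emptyset$.

\begin{definition}
A non-empty compact symmetric set $K\subseteq\Comp$ is \emph{admissible} if
\[
\co\{z,w\}\subseteq K\qquad\text{whenever }z\in K\text{ and }w\in K\setminus D(K).
\]
\end{definition}

If $K$ is admissible, then $K\setminus D(K)$ is convex, and hence contains $\partial D(K)$. The convex hull of two non-empty convex sets is the union of the segments between them. Therefore
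\begin{equation}\label{eq:join}
\co(X\cup Y)\subseteq K\qquad\text{if $X\subseteq K$ is convex and }Y\subseteq K\setminus D(K).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $m\geq1$ and let $K\subseteq\Compex$.
\begin{enumerate}
\item[(a)] There is a stable system with $K(\T)=K$ if and only if $K$ is admissible. The system can then be chosen periodic, with any prescribed period.
\item[(b)] There is a system with $K(\T)=K$ if and only if $K$ is the closure of the union of a non-decreasing sequence of admissible sets.
\end{enumerate}
\end{theorem}

We prove necessity in Section~\ref{sec:nec}. Section~\ref{sec:ext} gives the extension result on which the construction depends, and Section~\ref{sec:suf} completes the proof.

\subsection{Necessity of the conditions}\label{sec:nec}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
Let $\T$ be stable, and write $K=K(\T)$ and $D=D(K)$. Then $K$ is a compact subset of $\Comp$. For fixed $\tau$, the operator $\T^\tau-\alpha\id$ is invertible for large $|\alpha|$, and bounded below for real $\alpha\notin K$. Invertibility persists along a norm-continuous path of operators that are bounded below. Hence every point in an unbounded component of $\Real\setminus K$ is regular. If $K$ has no real points, Corollary~\ref{cor:exact} shows that $K$ is convex, and so admissible.

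Otherwise let $a\leq b$ be the extreme real points of $K$. Both lie in $\Omega(\T)$. Let $z\in K$, and apply Lemma~\ref{lem:elbow} to the points $z,a$ with $\omega=a$. In either order it gives $\co\{z,a\}\subseteq K$. The same holds for $b$, and using the two inclusions in turn yields
\begin{equation}\label{eq:triangle}
\co\{z,a,b\}\subseteq K\qquad\text{for all }z\in K.
\end{equation}
In particular $\partial D\subseteq K$. If $z'\in A(\T)\setminus K$, then Theorem~\ref{thm:error}(ii) shows that $a<\Re z'<b$ and that $\co\{z',\Re z'\}$ does not meet $\partial D$. So $z'\in D$. It follows that $K\setminus D=A(\T)\setminus D$, which is convex.

Now take $z\in K$ and $w\in K\setminus D$. If $z\notin D$, then $\co\{z,w\}\subseteq K\setminus D$. If $z\in D$, the segment meets $\partial D$ at a point $p$. Then $\co\{z,p\}\subseteq K$ by~\eqref{eq:triangle}, and $\co\{p,w\}\subseteq K\setminus D$. So $K$ is admissible.

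For an arbitrary system, put $K_j=\cl\bigcup_{0<t<j}\SRG(\T^t)$. A change of time shows that $K_j$ is the closed hard SRG of a stable system. The sets $K_j$ are therefore admissible, and the closure of their union is $K(\T)$.
\end{proof}

\subsection{Causal extensions with prescribed SRGs}\label{sec:ext}

In this subsection $m=1$. A \emph{nest} is a totally ordered family of closed subspaces of a Hilbert space that contains $\{0\}$ and the whole space, and is closed under intersections and closed spans. The following is the Similarity Theorem~\cite{Davidson}; see also \cite[Chapter~13]{DavidsonBook}.

\begin{proposition}\label{prop:sim}
Let $\theta$ be an order isomorphism between two nests on separable complex Hilbert spaces. Suppose that $\dim(\theta(N')\ominus\theta(N))=\dim(N'\ominus N)$ whenever $N\subseteq N'$ belong to the first nest. Then for every $\delta>0$ there are an invertible operator $\mathbf{X}$ and a unitary operator $\mathbf{U}$ such that $\norm{\mathbf{X}-\mathbf{U}}<\delta$ and $\mathbf{X}N=\theta(N)$ for all $N$.
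\end{proposition}

Call a measurable set $E\subseteq[\sigma,\sigma']$ \emph{thick} if it meets every non-degenerate subinterval in positive measure. The interval can be partitioned into thick sets $E_1,E_2,\ldots$ as follows. Enumerate the pairs $(k,I)$, where $k\geq1$ and $I$ is a subinterval with distinct rational ends. For each pair in turn, assign to $E_k$ a nowhere dense compact subset of $I$ that has positive measure and is disjoint from the earlier choices. Finally assign all remaining points to $E_1$.

Proposition~\ref{prop:sim} lets us move a signal causally from one thick set to another, with almost no loss of energy on any horizon. Consequences of this kind are familiar in the theory of nest algebras; compare~\cite{LarsonPitts}.

\begin{lemma}\label{lem:move}
Let $E,F\subseteq[\sigma,\sigma']$ be thick and $0<\varepsilon<1$. There is a linear map $\Sb:L^2(E)\to L^2(F)$ such that
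\[
(1-\varepsilon)\norm{\Pb_tv}^2\leq\norm{\Pb_t\Sb v}^2\leq\norm{\Pb_tv}^2\qquad\text{for all $v$ and $t$}.
\]
In particular $\Pb_t\Sb=\Pb_t\Sb\Pb_t$.
\end{lemma}
\begin{proof}
For $\sigma\leq t\leq\sigma'$, put $N_t=L^2(E\cap[t,\sigma'])$ and $M_t=L^2(F\cap[t,\sigma'])$. These form two nests. By thickness, $N_s\ominus N_t$ and $M_s\ominus M_t$ are infinite dimensional whenever $s<t$. So Proposition~\ref{prop:sim} applies to $\theta(N_t)=M_t$. We have
\[
\norm{\Pb_t\mathbf{X}v}=\dist(\mathbf{X}v,\mathbf{X}N_t),\qquad\norm{\Pb_tv}=\dist(v,N_t).
\]
The first quantity lies between $1-\delta$ and $1+\delta$ times the second. Take $\Sb=\mathbf{X}/(1+\delta)$ with $\delta$ sufficiently small.
\end{proof}

The next lemma shows that the SRG of the truncations can retreat to a circle without leaving a given polygon. This allows a system to visit points one at a time, without also acquiring the segments between them.

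\begin{lemma}\label{lem:extend}
Let $D$ be a real disc. Let $X$ be the convex hull of finitely many points of $\cl D$, among them the two real points of $\partial D$. Let $\B$ be a causal operator on $\Lt{\sigma}$ with $\SRG(\B)\subseteq X$, and let $\tau>\sigma$. Then $\B$ extends to a causal operator $\Cb$ on $\Lt{\tau}$ such that
\[
\SRG(\Cb^t)\subseteq X\quad\text{for }\sigma\leq t\leq\tau,\qquad\text{and}\qquad\SRG(\Cb)\subseteq\partial D.
\]
\end{lemma}
\begin{proof}
By a real translation and a positive scaling, assume that $D$ is the open unit disc. If $X=\partial D$, take $\Cb=\B\oplus\id$.

Otherwise $X$ is a polygon with $\partial D$ as one side. It is therefore obtained from $\cl D$ by removing finitely many real discs, each properly contained in $D$. The real boundary points of such a disc can be written as $\sin(\mu\pm\nu)$, with $0<\nu<\pi/2$ and $|\mu|\leq\pi/2-\nu$. Substituting these two points shows that the disc is
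\[
\{z:1-|z|^2>c\,|1-\gamma z|^2\},\qquad\text{where }c=\frac{\cos^2\nu}{\cos^2\mu}>0,\quad\gamma=\frac{\sin\mu}{\cos\nu}\in[-1,1].
\]
By~\eqref{eq:affine}, there are thus $c_l>0$ and $\gamma_l\in[-1,1]$ such that $z(u,y)\in X$ if and only if
\begin{equation}\label{eq:polygon}
0\leq\norm{u}^2-\norm{y}^2\leq c_l\norm{u-\gamma_ly}^2\qquad(l=1,\ldots,n).
\end{equation}

Let $\sigma'>\sigma$ and $0<\eta\leq\min\{1,c_1,\ldots,c_n\}$. We first construct an extension $\tilde\B$ of $\B$ to $\Lt{\sigma'}$ such that
\begin{equation}\label{eq:step}
\SRG(\tilde\B^t)\subseteq X\quad(\sigma\leq t\leq\sigma'),\qquad\norm{\tilde\B u}^2\geq(1-\eta)\norm{u}^2\quad(u\in\Lt{\sigma'}).
\end{equation}
Partition $[\sigma,\sigma']$ into thick sets $E_1,E_2,\ldots$. For any signal, let the subscript $0$ denote its restriction to $[0,\sigma]$, and the subscript $k\geq1$ its restriction to $E_k$. Take $\Sb_k:L^2(E_k)\to L^2(E_{k+1})$ from Lemma~\ref{lem:move}, with
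\[
\varepsilon_k=\frac{\eta}{2^k(k+1)}.
\]
Since $\B$ is a contraction, we may put $\mathbf{G}=(\id-\B^*\B)^{1/2}$. Let $\mathbf{J}:\Lt{\sigma}\to L^2(E_1)$ be any linear isometry. In analogy with the dilation in~\cite{Schaffer}, define
\[
\tilde\B u\coloneqq\B u_0+\mathbf{J}\mathbf{G}u_0+\sum_{k\geq1}\Sb_ku_k.
\]
The terms have disjoint supports, so $\tilde\B$ is a contraction. The second term is supported after time $\sigma$ and depends only on the input before time $\sigma$. Hence $\tilde\B$ is causal and extends $\B$.

Fix $t\in[\sigma,\sigma']$ and $u\in\Lt{t}$, and let $y=\Pb_t\tilde\B u$. Then $y_0=\B u_0$, $y_1=\Pb_t\mathbf{J}\mathbf{G}u_0$, and $y_{k+1}=\Pb_t\Sb_ku_k$ for $k\geq1$. Therefore
\begin{equation}\label{eq:defect}
\norm{u}^2-\norm{y}^2=\norm{\mathbf{G}u_0}^2-\norm{y_1}^2+\rho,\qquad\rho\coloneqq\sum_{k\geq1}\big(\norm{u_k}^2-\norm{y_{k+1}}^2\big),
\end{equation}
where $0\leq\rho\leq\sum_{k\geq1}\varepsilon_k\norm{u_k}^2$. We have $\norm{y_1}\leq\norm{\mathbf{G}u_0}$, with equality when $t=\sigma'$. This proves the left inequality in~\eqref{eq:polygon} and the second part of~\eqref{eq:step}.

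For the right inequality in~\eqref{eq:polygon}, fix $l$ and put $e=u-\gamma_ly$. For $k\geq1$ we have $\norm{u_k}\leq\norm{e_k}+\norm{y_k}$ and $\norm{y_{k+1}}\leq\norm{u_k}$. By induction and the Cauchy--Schwarz inequality,
\[
\norm{u_k}^2\leq\big(\norm{y_1}+\norm{e_1}+\cdots+\norm{e_k}\big)^2\leq(k+1)\Big(\norm{y_1}^2+\sum_{j\geq1}\norm{e_j}^2\Big).
\]
Since $\sum_{k\geq1}(k+1)\varepsilon_k=\eta\leq\min\{1,c_l\}$, it follows that
\[
\rho\leq\norm{y_1}^2+c_l\sum_{j\geq1}\norm{e_j}^2.
\]
The hypothesis on $\B$ gives $\norm{\mathbf{G}u_0}^2\leq c_l\norm{e_0}^2$. When both bounds are inserted in~\eqref{eq:defect}, the terms $\norm{y_1}^2$ cancel and we obtain $\norm{u}^2-\norm{y}^2\leq c_l\norm{e}^2$. This establishes~\eqref{eq:step}.

As $\tilde\B$ again satisfies the hypothesis of the lemma, we can repeat the step with horizons $\sigma_j\uparrow\tau$ and tolerances $\eta_j\to0$. The extensions define a causal contraction $\Cb$ on $\Lt{\tau}$ with $\SRG(\Cb^t)\subseteq X$ for $\sigma\leq t<\tau$, and
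\[
\norm{\Pb_{\sigma_j}\Cb u}^2\geq(1-\eta_j)\norm{\Pb_{\sigma_j}u}^2.
\]
Letting $j\to\infty$ shows that $\Cb$ is an isometry. So $\SRG(\Cb)\subseteq\partial D\subseteq X$.
\end{proof}

\subsection{Construction of the systems}\label{sec:suf}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:main}]
By (F1) and (F2), a direct sum of $m$ copies of an operator has the same SRG as one copy. So we may take $m=1$. Let $K_1\subseteq K_2\subseteq\cdots$ be admissible, let $U$ be their union, and let $K=\cl U$. The discs $D_j=D(K_j)$ are nested, and we write $D_\infty$ for their union. We realise the parts of $U$ outside and inside $D_\infty$ by separate systems. If one part is empty, the corresponding system is omitted.

Choose a sequence $w_1,w_2,\ldots$ that is dense in $U\setminus D_\infty$. Let $\T_{\mathrm{out}}$ multiply its input by $w_n$ on $[n-1,n)$. Each $w_n$ belongs to the SRG of a truncation. By (F2), the SRG of any one truncation lies in some $\co\{w_1,\ldots,w_n\}$, and hence in $K_j\setminus D_j$ for all large $j$.

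Next choose a sequence $z_1,z_2,\ldots$ that is dense in $U\cap D_\infty$. After passing to a subsequence of $(K_j)$, we have $z_n\in K_n\cap D_n$ for all $n$. We construct $\T_{\mathrm{in}}$ in stages, so that $\SRG(\T_{\mathrm{in}}^{3n})\subseteq\partial D_n$. Stage $n$ extends the operator over three unit intervals.
\begin{enumerate}
\item On the first, apply Lemma~\ref{lem:extend} with $D=D_n$ and $X=\co(\partial D_{n-1}\cup\partial D_n)$. For $n=1$, multiply instead by a real point of $\partial D_1$. The SRG at the end of the interval lies in $\partial D_n$.
\item On the second, take the direct sum with multiplication by $z_n$. By (F2), the SRGs of the new truncations contain $z_n$ and lie in $X'=\co(\{z_n\}\cup\partial D_n)$.
\item On the third, apply Lemma~\ref{lem:extend} with $D=D_n$ and the polygon $X'$.
\end{enumerate}
Both $X$ and $X'$ lie in $K_n$ by~\eqref{eq:join}. So every truncation that ends during stage $n$ has its SRG in $K_n$.

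Now divide $[0,\infty)$ into unit intervals. Let $\T$ act as $\T_{\mathrm{in}}$ on the concatenation of the odd intervals, and as $\T_{\mathrm{out}}$ on the concatenation of the even ones. Then $\T$ is a system, and each $\T^\tau$ is unitarily equivalent to a direct sum of truncations of $\T_{\mathrm{in}}$ and $\T_{\mathrm{out}}$. By (F2) and admissibility, $\SRG(\T^\tau)\subseteq K_j$ for large $j$. Since every $w_n$ and $z_n$ belongs to $K(\T)$, we conclude that $K(\T)=K$. This proves (b).

For (a), take $K_j=K$ for all $j$. Then $\T$ is stable because $K$ is bounded. Given $h>0$, change time to convert $\T$ into a causal operator $\B$ on $\Lt{h}$. There are arbitrarily large $\tau$ for which $\SRG(\T^\tau)$ lies in the closed convex set $K\setminus D(K)$, namely those at which $\T_{\mathrm{in}}$ has just completed a stage, or all $\tau$ if it is omitted. Since $z(\Pb_tu,\Pb_t\B u)\to z(u,\B u)$ as $t\uparrow h$, we get $\SRG(\B)\subseteq K\setminus D(K)$.

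The system $\B\oplus\B\oplus\cdots$, acting on consecutive intervals of length $h$, is stable and has period $h$. Each of its truncations is a direct sum of copies of $\B$ and one truncation of $\B$, so its SRG lies in $K$ by admissibility. The truncations in the first period already give a dense subset of $K$.
\end{proof}

\begin{remark}
The SRG depends only on norms and on real parts of inner products. Separating real and imaginary parts therefore turns each scalar system above into a real system with two inputs, two outputs and the same closed hard SRG.
\end{remark}

\section{Examples}\label{sec:examples}

We give two applications of Theorem~\ref{thm:main}. Each shows that the constant in Theorem~\ref{thm:error} cannot be reduced.

\subsection{Stable periodic systems}

\begin{corollary}\label{cor:stable}
For every $\delta<\log(1+\sqrt2)$ there are a stable periodic scalar system $\T$ and a finite non-real point $z\in A(\T)$ with $d(z,K(\T))>\delta$.
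\end{corollary}
\begin{proof}
For $0<\lambda<1$, let
\[
K=\co\{-1,\lambda,1\}\cup\co\{-1,-\lambda,1\}.
\]
Here $K\setminus D(K)$ is the unit circle, which lies in both triangles. So $K$ is admissible, and equals $K(\T)$ for a stable periodic scalar system. The point $i\lambda$ lies on $\co\{-\lambda,\lambda\}\subseteq A(\T)$. It also lies in the intersection of the real discs with diameters $[-1,\lambda]$ and $[-\lambda,1]$. This intersection is disjoint from $K$, while the boundaries of both discs lie in $K$. By~\eqref{eq:dist},
\[
d(i\lambda,K)=\arsinh\frac{1-\lambda}{1+\lambda},
\]
which tends to $\log(1+\sqrt2)$ as $\lambda\to0$.
\end{proof}

Figure~\ref{fig:lens} shows the two sets. The central hole of $K(\T)$ reaches height $\sqrt\lambda$, whereas the annuli reveal only a disc of radius $\lambda$. No other use of the same radii can give a better outer bound. Indeed, $\co K$ is also admissible, so it is the closed hard SRG of a second system with exactly the same annuli.

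\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.8]
\begin{scope}
  \fill[orange!70] (0,0) circle (1);
  \fill[white] (-0.6,0) circle (0.4);
  \fill[white] (0.6,0) circle (0.4);
  \begin{scope}
    \clip (-0.4,0) circle (0.6);
    \fill[white] (0.4,0) circle (0.6);
  \end{scope}
  \draw[->] (-1.15,0) -- (1.2,0) node[right] {$\Re$};
  \fill (0,0.2) circle (0.02);
  \node at (0,-1.2) {$K(\T)$};
\end{scope}
\begin{scope}[xshift=3cm]
  \fill[gray!40] (0,0) circle (1);
  \fill[white] (-0.6,0) circle (0.4);
  \fill[white] (0.6,0) circle (0.4);
  \fill[white] (0,0) circle (0.2);
  \draw[->] (-1.15,0) -- (1.2,0) node[right] {$\Re$};
  \fill (0,0.2) circle (0.02);
  \node at (0,-1.2) {$A(\T)$};
\end{scope}
\end{tikzpicture}
\caption{The closed hard SRG (orange) and the intersection of the annuli (grey) in Corollary~\ref{cor:stable}, for $\lambda=0.2$. The dot marks $i\lambda$.}
\label{fig:lens}
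\end{figure}

\subsection{Unstable systems with prescribed holes}

When $K(\T)$ is convex, each bounded component of its complement is a union of real discs. For general systems, far more shapes are possible.

\begin{corollary}\label{cor:holes}
Let $H\subseteq\Comp$ be bounded and symmetric, and equal to the interior of its closure. Suppose that $\co\{z,\Re z\}\subseteq H$ for all $z\in H$. Then there is a scalar system with $K(\T)=\Compex\setminus H$.
\end{corollary}
\begin{proof}
For integers $j$ with $\cl H\subseteq\{|z|<j\}$, put
\[
K_j=\{z:\ |z|\leq j,\ \co\{z,-j,j\}\cap H=\emptyset\}.
\]
This compact set is a union of convex sets that contain the circle $\{|z|=j\}$, so it is admissible. For $z\in K_j$, the set $\co\{z,-j,j\}\cup\{|w|\geq j\}$ is convex and disjoint from $H$. Hence $K_j\subseteq K_{j+1}$.

If $z\in\Comp\setminus\cl H$, then $\co\{z,\infty\}$ is disjoint from $\cl H$. The triangles $\co\{z,-j,j\}$ converge to this segment, so $z\in K_j$ for large $j$. Such points $z$ are dense in $\Compex\setminus H$, and Theorem~\ref{thm:main}(b) applies.
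\end{proof}

Take $H$ to be the rectangle $\{x+iy:|x|<1,\ |y|<3\}$. Then $\pm1\in K(\T)$, and so $i\in A(\T)$. The distance from $i$ to the lines $x=\pm1$ is $\arsinh1$, while its distance to the line $y=3$ is $\log3$, which is larger. Thus
\[
d(i,K(\T))=\log(1+\sqrt2),
\]
and the bound in Theorem~\ref{thm:error} is attained.

\section{Conclusions}

We have characterised the closed hard SRGs of square continuous-time causal linear systems that are bounded on finite horizons. Maximum and minimum gains recover these sets exactly for time-varying state-space models, and more generally whenever every real point outside the set is regular. Without such an assumption they recover the convex hull, which lies within hyperbolic distance $\log(1+\sqrt2)$ of the true set. No smaller constant is valid, even for stable periodic systems with one complex channel.

\end{document}
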